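# Over-relaxation and escaping weight in the split common fixed point problem for infinite families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity algorithm of Hanjing and Suantai treats infinite families of demicontractive mappings in successive stages, each with a triangular array of weights and a step size below a fixed bound. We add a damping step and ask how far one of the step sizes, taken constant, may exceed its bound. The answer involves the weight that escapes to infinity along the rows of the array, which plays no role in the original theorem. We prove strong convergence in an explicit region, provided that one family consists of Lipschitz gradient mappings, such as metric projections, and that the families applied before it are strictly pseudocontractive and have no escaping weight. Planar examples show that the region is exact, apart from its boundary, when the escaping weight sits on the diagonal of the array. For two families of projections with normalized step sizes $\lambda_1,\lambda_2$, the region is $\lambda_1\lambda_2<\min\{\lambda_1+\lambda_2,4/p\}$, where $p$ is the escaping weight of the first array. The composition theorems for demicontractive mappings require $\lambda_1\lambda_2<4$.

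**MSC:** 47H09; 47J25; 47N10; 90C25

**Keywords:** Split common fixed point problem; Demicontractive mappings; Over-relaxation; Relaxed projections; Viscosity method

## 1 Introduction

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, where $m\ge2$, and let $A_l:H\to H_l$ be nonzero bounded linear operators. Given mappings $T_{l,i}:H_l\to H_l$ with fixed point sets $F(T_{l,i})$, we look for a point of

$$\Gamma=\Big\{z\in H: A_lz\in\bigcap_{i=1}^\infty F(T_{l,i})\ \text{ for } l=1,\dots,m\Big\}.\tag{1}$$

This problem contains the *split feasibility problem* of Censor and Elfving [1] and the *split common fixed point problem* of Censor and Segal [2]. Moudafi [3] treated demicontractive mappings, and Eslamian and Eslamian [4] treated three finite families of quasi-nonexpansive mappings.

In 2018, Hanjing and Suantai [5] solved (1) for three infinite families of $k_l$-demicontractive mappings. For constant step sizes $\delta_l>0$, their method is the case $m=3$, $A_3=I$, $\omega=1$ of

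$$\begin{cases}
x_n^1=x_n,\\
x_n^{l+1}=x_n^l+\sum_{i=1}^n\alpha^l_{n,i}\,\delta_lA_l^*(T_{l,i}-I)A_lx_n^l,\quad l=1,\dots,m,\\
y_n=(1-\omega)x_n+\omega x_n^{m+1},\\
x_{n+1}=\sigma_nf(y_n)+(I-\sigma_nB)y_n.
\end{cases}\tag{2}$$

Here $f$ is a contraction and $B$ is strongly positive. The weights are nonnegative, vanish for $i>n$, and satisfy

- (C1) $\sum_{i=1}^n\alpha^l_{n,i}=1$ for all $l,n$;
- (C2) $\liminf_{n\to\infty}\alpha^l_{n,i}>0$ for all $l,i$.

Define the *normalized step size* and the *escaping weight* of stage $l$ by

$$\lambda_l=\frac{2\delta_l\|A_l\|^2}{1-k_l},\qquad p_l=1-\sum_{i=1}^\infty\liminf_{n\to\infty}\alpha^l_{n,i}\in[0,1).$$

The theorem of [5] gives strong convergence when every $\lambda_l<2$, whatever the numbers $p_l$ are. These numbers vary widely even in [5, Section 5]. The three arrays used there put their leftover weight on the newest mapping, and their escaping weights are $0$, $1/2$ and $23/24$.

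If $\omega=1$, no $\lambda_l$ may exceed $2$ in general. With damping $\omega<1$, one of them may. This follows from the composition theorems of Bartz, Dao and Phan [6] and Giselsson and Moursi [7] for Lipschitz mappings, and of Cegielski [8] for demicontractive mappings; see also Cegielski, Reich and Zalas [9]. For two stages these theorems require $\lambda_1\lambda_2<4$, which makes the product demicontractive. The weaker inequality $\lambda_1\lambda_2<\lambda_1+\lambda_2$ also occurs in [8], in the study of fixed points and demiclosedness of the product.

For two fixed projections, some special parameters beyond $\lambda_1\lambda_2<4$ are understood. The case $\lambda_2=1$ is a damped gradient projection method, whose continuous version converges for every step size [10, 11]. The curve $\lambda_1\lambda_2=\lambda_1+\lambda_2$ corresponds to the extended Douglas–Rachford method of Nilsson, Åkerman and Giselsson [12], in which the solution is recovered by a further projection.

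**Question.** For which step sizes can algorithm (2) be made convergent by damping, in particular for families of metric projections? Does the answer distinguish between the three arrays of [5]?

To state our answer, put

$$a_l=\frac2{\lambda_l}-1,\qquad b_j=\inf\Big\{\sum_{l\ne j}a_lt_l^2:\ \sum_{l\ne j}t_l=1\Big\},$$

and consider the conditions

- (P) $\sum_{l=1}^ma_lt_l^2>0$ for every nonzero $t\in\mathbb R^m$ with $\sum_lt_l=0$;
- (M) $p_j\lambda_j<2(1+b_j)$.

Suppose that stage $j$ consists of Lipschitz gradient mappings and that the earlier stages are strictly pseudocontractive with $p_l=0$. We prove that (P) and (M) imply convergence for an explicit range of $\omega$ (Theorem 3.5). Apart from equality cases, (P) is necessary, and so is (M) when $\alpha^j_{n,n}\to p_j$, as happens for the arrays of [5] (Theorem 3.6). The composition theorems correspond to replacing $p_j$ by $1$ in (M).

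In the new part of the region the distance to a solution need not decrease, so we correct it by two terms. The first is a potential, an idea that goes back to Popov [13] and is used in [10, 11]. The second lets us move the damping past the earlier stages, and can be viewed as a multiplier in the sense of Zames and Falb [14]. Testing composition bounds on complex multiplications, as we do in Theorem 3.6, is also a known device [15].

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. We allow negative constants $k$ below.

**Definition 2.1** Let $k<1$ and $L>0$. A self-mapping $T$ of a Hilbert space is

(i) *$k$-demicontractive* if $F(T)\neq\emptyset$ and, for all $u$ and all $v\in F(T)$,
$$\langle u-Tu,u-v\rangle\ge\tfrac{1-k}2\|u-Tu\|^2;$$

(ii) *$k$-strictly pseudocontractive* if, for all $u,v$,
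$$\langle (I-T)u-(I-T)v,u-v\rangle\ge\tfrac{1-k}2\|(I-T)u-(I-T)v\|^2;$$

(iii) an *$L$-gradient mapping* if $I-T$ is $L$-Lipschitzian and is the gradient of a real function, which need not be convex.

We call $T-I$ *demiclosed at zero* if $u_n\rightharpoonup u$ and $Tu_n-u_n\to0$ imply $Tu=u$.

The inequality in (i) is equivalent to $\|Tu-v\|^2\le\|u-v\|^2+k\|u-Tu\|^2$. A point $v$ satisfies it for all $u$ exactly when $v\in F(T)$, so $F(T)$ is closed and convex. The case $k=-1$ of (ii) is firm nonexpansiveness.

**Example 2.2** Metric projections and proximal mappings are firmly nonexpansive $1$-gradient mappings, and $T-I$ is demiclosed at zero for each of them [17]. The linear mappings $S_i$ and $U_i$ of [5, Section 5] are self-adjoint, so they are gradient mappings as well.

**Lemma 2.3** ([16]) *Let $W_n\ge0$ and $W_{n+1}\le(1-s_n)W_n+s_n\chi_n$, where $s_n\in(0,1)$, $\sum_ns_n=\infty$ and $\limsup_n\chi_n\le0$. Then $W_n\to0$.*

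We also record some facts about (P). If it holds, then taking $t_j=-1$ shows that $b_j$ is finite, and

$$a_j+b_j>0,\qquad \sum_{l\ne j}a_lt_l^2\ge b_j\Big(\sum_{l\ne j}t_l\Big)^2\quad\text{for all real } t_l.\tag{3}$$

If $m=2$, then $b_1=a_2$. If $\lambda_l<2$ for all $l\neq j$, then the Cauchy–Schwarz inequality gives

$$b_j=\Big(\sum_{l\ne j}\frac{\lambda_l}{2-\lambda_l}\Big)^{-1},\tag{4}$$

with the infimum attained at $t_l=b_j/a_l$. In both cases (P) is equivalent to $a_j+b_j>0$, that is, to $\lambda_j(1-b_j)<2$.

## 3 Results and discussion

Up to and including Theorem 3.5 we make the following *standing assumptions*.

- Each $T_{l,i}$ is $k_l$-demicontractive, each $T_{l,i}-I$ is demiclosed at zero, and $\Gamma\ne\emptyset$.
- The arrays satisfy (C1) and (C2), $\omega\in(0,1]$, and $\sigma_n\in[0,1]$.
- The mapping $f:H\to H$ is a $\rho$-contraction, and $B$ is bounded and linear with $\langle Bx,x\rangle\ge\xi\|x\|^2$, where $\xi>\rho$.

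The mapping $G=B-f$ is Lipschitzian and $(\xi-\rho)$-strongly monotone. Hence there is a unique $x^*\in\Gamma$ with $\langle Gx^*,z-x^*\rangle\ge0$ for all $z\in\Gamma$, that is, with $x^*=P_\Gamma(f+I-B)x^*$.

Put
$$r_{l,i}=\delta_lA_l^*(I-T_{l,i})A_l,\qquad d_{l,i}(x)=\delta_l\|A_l\|\,\|(I-T_{l,i})A_lx\|.$$
Definition 2.1(i) gives

$$\|r_{l,i}x\|^2\le d_{l,i}(x)^2\le\lambda_l\langle r_{l,i}x,x-z\rangle\qquad(x\in H,\ z\in\Gamma).\tag{5}$$

For the sequences generated by (2), let

$$g_n^l=\sum_i\alpha^l_{n,i}r_{l,i}x_n^l,\qquad D_n^l=\sum_i\alpha^l_{n,i}d_{l,i}(x_n^l)^2,\qquad D_n=\sum_lD_n^l,\qquad \zeta_n=\frac{\sigma_n}\omega Gy_n .$$

Thus $x_n^{l+1}=x_n^l-g_n^l$ and $x_{n+1}=y_n-\omega\zeta_n$.

**Lemma 3.1** *Let $z\in\Gamma$.*

(i) $\|g_n^l\|^2\le D_n^l\le\lambda_l\langle g_n^l,x_n^l-z\rangle$.

(ii) *Any two of the points $x_n^1,\dots,x_n^{m+1},y_n$ are at distance at most $\sqrt{mD_n}$. Their distances to $z$, and also $\sqrt{D_n}$, are at most a constant times $\|x_n-z\|$.*

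(iii) *If $D_n\to0$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in\Gamma$.*

*Proof* Part (i) follows from (5) and the convexity of $\|\cdot\|^2$. The distances between the points in (ii) are at most $\sum_l\|g_n^l\|\le\sqrt{mD_n}$. By (i), $(D_n^l)^{1/2}\le\lambda_l\|x_n^l-z\|$, so $\|x_n^{l+1}-z\|\le(1+\lambda_l)\|x_n^l-z\|$. This proves (ii).

Along the subsequence in (iii) we have $A_lx_n^l\rightharpoonup A_lw$ by (ii), and $d_{l,i}(x_n^l)\to0$ by (C2). Demiclosedness gives $A_lw\in F(T_{l,i})$ for all $l,i$. □

The next lemma shows how (P) and (M) enter the proof.

**Lemma 3.2** *Assume* (P)*, fix $j$, and write $\lambda=\lambda_j$, $a=a_j$, $b=b_j$. Let $q\in(0,1)$ satisfy $q\lambda<2(1+b)$, and put*

$$\Delta=2-q\lambda(1-b),\qquad c=\frac{2b}\Delta,\qquad\kappa^*=\frac{2(1+b)-q\lambda}\Delta .$$

*Then $\Delta>0$ and $1+c(1-q)\lambda>0$. Moreover, for every $\kappa<\kappa^*$ the quadratic form*

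$$E=\frac2\lambda\Big(\frac{s^2}{1-q}+\frac{t^2}q\Big)-(s+t)^2+\sum_{l\ne j}a_lt_l^2+(1-\kappa)h^2+2csh,\qquad h=s+t+\sum_{l\ne j}t_l,$$

*is positive definite in the variables $s$, $t$ and $t_l$, $l\neq j$.*

*Proof* The first two claims follow from (3), from $1+b>0$, and from the identities

$$\Delta=q\lambda(a+b)+2(1-q),\qquad \Delta+2b(1-q)\lambda=\lambda(a+b)+(1-q)\lambda(1+b).$$

Put $g=s+t$, $v=s-(1-q)g$ and $K=2/(\lambda q(1-q))$. The first two terms of $E$ add up to $ag^2+Kv^2$. By (3), the third is at least $b(h-g)^2$. Therefore

$$E\ge(a+b)g^2+2\big((1-q)c-b\big)gh+Kv^2+2cvh+(1+b-\kappa)h^2 .$$

Since $(1-q)c-b=-bq\lambda(a+b)/\Delta$, we have

$$\frac{((1-q)c-b)^2}{a+b}+\frac{c^2}K=\frac{b^2q\lambda}{\Delta^2}\big(q\lambda(a+b)+2(1-q)\big)=\frac{b^2q\lambda}\Delta=1+b-\kappa^* .$$

Completing the squares in $g$ and $v$ gives $E\ge(\kappa^*-\kappa)h^2$. If $h=0$, then $E=ag^2+\sum_{l\ne j}a_lt_l^2+Kv^2$ with $g+\sum_{l\ne j}t_l=0$. By (P), this is positive unless all variables vanish. □

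For any sequence $\{s_n\}$ of vectors, define its *extrapolation* by

$$\tilde s_n=s_n+\omega^{-1}(s_{n+1}-s_n).$$

Then (2) gives

$$\tilde x_n^1=x_n^{m+1}-\zeta_n,\qquad \tilde x_n^{l+1}=\tilde x_n^l-\tilde g_n^l.\tag{6}$$

We now show that a strictly pseudocontractive stage satisfies its basic inequality on the extrapolated points as well, up to a telescoping term and a small error. Put $R_n^2=D_n+D_{n+1}+\|\zeta_n\|^2$.

**Lemma 3.3** *Suppose that $p_l=0$ and that $T_{l,i}$ is $k_l$-strictly pseudocontractive for all $i$. Let $0<\eta<2/\lambda_l$, $z\in\Gamma$, and*

$$e_n^l=\|x_n^l-z\|^2-\|x_n^{l+1}-z\|^2-(a_l-\eta)\|g_n^l\|^2 .$$

*Then $e_n^l\ge\eta D_n^l$, and there are numbers $\varepsilon_n\to0$, independent of $z$, such that*

$$\|\tilde x_n^l-z\|^2-\|\tilde x_n^{l+1}-z\|^2\ge(a_l-\eta)\|\tilde g_n^l\|^2+\eta D_n^l+\frac{e_{n+1}^l-e_n^l}\omega-\varepsilon_nR_n^2 .\tag{7}$$

*Proof* On $H\times H$ consider the quadratic form

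$$Q(x,g)=2\langle x,g\rangle-\Big(\frac2{\lambda_l}-\eta\Big)\|g\|^2=\|x\|^2-\|x-g\|^2-(a_l-\eta)\|g\|^2 .$$

Let $s_n=(x_n^l-z,g_n^l)$. Then $e_n^l=Q(s_n)\ge\eta D_n^l$ by Lemma 3.1(i). Every quadratic form satisfies

$$Q(\tilde s_n)=Q(s_n)+\frac{Q(s_{n+1})-Q(s_n)}\omega+\frac{1-\omega}{\omega^2}\,Q(s_{n+1}-s_n).$$

Since $\omega\le1$, it remains to prove that $Q(s_{n+1}-s_n)\ge-o(1)R_n^2$.

Let $\beta_{n,i}=\min\{\alpha^l_{n,i},\alpha^l_{n+1,i}\}$ and $\theta_n=1-\sum_i\beta_{n,i}$. Fatou's lemma and $p_l=0$ give $\theta_n\to0$. Put

$$v_n=x_{n+1}^l-x_n^l,\qquad\hat g_n=\sum_i\beta_{n,i}\big(r_{l,i}x_{n+1}^l-r_{l,i}x_n^l\big).$$

By Definition 2.1(ii), $\|r_{l,i}x-r_{l,i}y\|^2\le\lambda_l\langle r_{l,i}x-r_{l,i}y,x-y\rangle$. Hence $\|\hat g_n\|^2\le\lambda_l\langle\hat g_n,v_n\rangle$, and so $Q(v_n,\hat g_n)\ge0$. The Cauchy–Schwarz inequality gives

$$\|g_{n+1}^l-g_n^l-\hat g_n\|\le\sqrt{\theta_nD^l_{n+1}}+\sqrt{\theta_nD^l_n}\le2\sqrt{\theta_n}\,R_n .$$

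By Lemma 3.1, both $\|v_n\|$ and $\|g_{n+1}^l-g_n^l\|$ are $O(R_n)$. Thus $Q(s_{n+1}-s_n)$ differs from $Q(v_n,\hat g_n)$ by $O(\sqrt{\theta_n}R_n^2)$. □

Our hypotheses on the distinguished stage $j\in\{1,\dots,m\}$ are as follows.

- (C3) All $T_{j,i}$ are $L$-gradient mappings, with one constant $L$. We put $\Lambda=\delta_j\|A_j\|^2L$.
- (C4) For each $l<j$, all $T_{l,i}$ are $k_l$-strictly pseudocontractive and $p_l=0$.
- (C5) Conditions (P) and (M) hold, and
$$\omega<\omega^*:=\frac{2(1+b_j)-p_j\lambda_j}{2-p_j\lambda_j(1-b_j)+2|b_j|(1-p_j)\Lambda}.$$

The number $\omega^*$ is positive by (M) and the first identity in the proof of Lemma 3.2. Condition (C4) is empty for $j=1$, and nothing further is required of the mappings and arrays after stage $j$.

**Lemma 3.4** *Assume* (C3)–(C5)*. There are $\gamma,M>0$, $n_0\in\mathbb N$ and real numbers $J_n$ such that $W_n(z)=\|x_n-z\|^2+J_n$ satisfies, for all $z\in\Gamma$ and $n\ge n_0$,*

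$$M^{-1}\|x_n-z\|^2\le W_n(z)\le M\|x_n-z\|^2,\tag{8}$$

$$W_{n+1}(z)\le W_n(z)-\gamma D_n-2\sigma_n\langle Gy_n,y_n-z\rangle+M\sigma_n^2\|Gy_n\|^2 .\tag{9}$$

*Proof* Write $\lambda=\lambda_j$ and $u_n=x_n^j$. All constants below are independent of $n$ and $z$.

*Step 1: Choice of constants.* By (C5) and continuity, we can choose $q\in(p_j,1)$ to which Lemma 3.2 applies, and then $\kappa$, so that

$$\kappa_0:=\omega\big(1+|c|(1-q)\Lambda\big)<\kappa<\kappa^* .$$

Choose $0<\eta<\min_l2/\lambda_l$ so small that

$$E\ge\eta\Big(\frac{s^2}{1-q}+\frac{t^2}q+\sum_{l\ne j}t_l^2\Big).\tag{10}$$

Applying (10) coordinatewise shows that it also holds for vectors of $H$, with products read as inner products.

*Step 2: The potential.* Since $q>p_j$, there are numbers $w_i\geq0$, only finitely many of them nonzero, with $\sum_iw_i=1-q$ and $w_i<\liminf_n\alpha^j_{n,i}$. From now on, $n$ is so large that $w_i\le\alpha^j_{n,i}$ for all $i$.

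By (C3), $\sum_iw_ir_{j,i}$ is the gradient of a function $\Phi$ and is $(1-q)\Lambda$-Lipschitzian. By (5), $0\le\langle r_{j,i}x,x-z\rangle\le\lambda\|x-z\|^2$. Integrating along a segment, we get

$$0\le\Phi(x)-\Phi(z)\le\tfrac12(1-q)\lambda\|x-z\|^2\qquad(x\in H,\ z\in\Gamma).\tag{11}$$

In particular $\Phi$ is constant on $\Gamma$, and we normalize it to vanish there. Put

$$g_n'=\nabla\Phi(u_n),\qquad g_n''=g_n^j-g_n'=\sum_i(\alpha^j_{n,i}-w_i)r_{j,i}u_n .$$

The Cauchy–Schwarz inequality gives $\|g_n'\|^2/(1-q)+\|g_n''\|^2/q\le D_n^j$.

*Step 3: A cycle starting at stage $j$.* We follow the squared distance to $z$ along the points

$$u_n=x_n^j,\ x_n^{j+1},\dots,x_n^{m+1},\ \tilde x_n^1,\dots,\tilde x_n^j=\tilde u_n .$$

Lemma 3.1(i), Step 2 and (6) give

$$\begin{aligned}
\|x_n^j-z\|^2-\|x_n^{j+1}-z\|^2&\ge\Big(\frac2\lambda-\eta\Big)\Big(\frac{\|g_n'\|^2}{1-q}+\frac{\|g_n''\|^2}q\Big)-\|g_n^j\|^2+\eta D_n^j,\\
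\|x_n^l-z\|^2-\|x_n^{l+1}-z\|^2&\ge(a_l-\eta)\|g_n^l\|^2+\eta D_n^l\qquad(l>j),\\
\|x_n^{m+1}-z\|^2-\|\tilde x_n^1-z\|^2&=2\langle\zeta_n,x_n^{m+1}-z\rangle-\|\zeta_n\|^2 .
\end{aligned}$$

Add these relations and the inequalities (7) for $l<j$. Then apply (10) with $s=g_n'$, $t=g_n''$, $t_l=g_n^l$ for $l>j$, and $t_l=\tilde g_n^l$ for $l<j$. With

$$h_n=\sum_{l\ge j}g_n^l+\sum_{l<j}\tilde g_n^l,\qquad e_n=\sum_{l<j}e_n^l,$$

the result is

$$\begin{aligned}
\|u_n-z\|^2-\|\tilde u_n-z\|^2\ge{}&\eta D_n-(1-\kappa)\|h_n\|^2-2c\langle g_n',h_n\rangle+\frac{e_{n+1}-e_n}\omega\\
&+2\langle\zeta_n,x_n^{m+1}-z\rangle-\|\zeta_n\|^2-o(1)R_n^2 .
\end{aligned}\tag{12}$$

By (6), $u_n-\tilde u_n=h_n+\zeta_n$. Also $u_{n+1}=(1-\omega)u_n+\omega\tilde u_n$. Consequently,

$$\|u_n-z\|^2-\|u_{n+1}-z\|^2=\omega\big(\|u_n-z\|^2-\|\tilde u_n-z\|^2\big)+\omega(1-\omega)\|h_n+\zeta_n\|^2.\tag{13}$$

The Lipschitz continuity of $\nabla\Phi$ gives

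$$2c\big(\Phi(u_n)-\Phi(u_{n+1})\big)\ge2c\omega\langle g_n',h_n+\zeta_n\rangle-|c|(1-q)\Lambda\omega^2\|h_n+\zeta_n\|^2 .\tag{14}$$

Define $V_n=\|u_n-z\|^2+2c\Phi(u_n)+e_n$. From (12)–(14),

$$\begin{aligned}
\frac{V_n-V_{n+1}}\omega\ge{}&\eta D_n+\big[(1-\kappa_0)\|h_n+\zeta_n\|^2-(1-\kappa)\|h_n\|^2\big]\\
&+2\langle\zeta_n,x_n^{m+1}+cg_n'-z\rangle-\|\zeta_n\|^2-o(1)R_n^2 .
\end{aligned}$$

Since $\kappa_0<\kappa$, the bracket is bounded below by a constant times $-\|\zeta_n\|^2$. Moreover, $\|x_n^{m+1}+cg_n'-y_n\|\le(\sqrt m+|c|)\sqrt{D_n}$. Young's inequality now gives a constant $M_1$ such that

$$V_{n+1}\le V_n-\frac{\omega\eta}2D_n-2\sigma_n\langle Gy_n,y_n-z\rangle+M_1\sigma_n^2\|Gy_n\|^2+o(1)(D_n+D_{n+1}).\tag{15}$$

*Step 4: Definition of $W_n$.* The sum $e_n$ telescopes, so

$$V_n=\|x_n-z\|^2+2c\Phi(u_n)-\sum_{l<j}(a_l-\eta)\|g_n^l\|^2 .$$

By (11) and Lemma 3.1, $V_n$ is at most a constant times $\|x_n-z\|^2$. On the other hand, (11) and Lemma 3.3 give

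$$V_n\ge\min\{1,1+c(1-q)\lambda\}\,\|u_n-z\|^2+\eta\sum_{l<j}\|g_n^l\|^2 .$$

The minimum is positive by Lemma 3.2, and $x_n=u_n+\sum_{l<j}g_n^l$. Hence $V_n$ is at least a positive constant times $\|x_n-z\|^2$.

Put $W_n(z)=V_n-\gamma D_n$, which has the required form. By Lemma 3.1(ii), we can choose $0<\gamma\le\omega\eta/6$ so small that (8) holds for some $M\ge M_1$. Once the factor $o(1)$ in (15) is at most $\gamma$, inequality (9) follows. □

We can now prove the convergence theorem.

**Theorem 3.5** *Let the standing assumptions hold, and suppose that* (C3)–(C5) *hold for some $j$. Let $\{x_n\}$ be generated by* (2) *from any $x_1\in H$.*

(i) *If $\sigma_n>0$, $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$, then $\{x_n\}$ converges strongly to $x^*=P_\Gamma(f+I-B)x^*$.*

(ii) *If $\sigma_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof* (i) Write $W_n=W_n(x^*)$ and $\nu=\xi-\rho$. By strong monotonicity and Lemma 3.1(ii),

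$$\langle Gy_n,y_n-x^*\rangle\ge\frac\nu2\|x_n-x^*\|^2-\nu mD_n+\langle Gx^*,y_n-x^*\rangle .$$

Also $M\|Gy_n\|^2\le M_2(1+\|x_n-x^*\|^2)$ for some $M_2$. Put $\nu_0=\nu/(2M)$. Since $\sigma_n\to0$, inequalities (8) and (9) give, for large $n$,

$$W_{n+1}\le(1-\nu_0\sigma_n)W_n+\sigma_n\chi_n,\qquad\chi_n=-2\langle Gx^*,y_n-x^*\rangle+M_2\sigma_n-\frac{\gamma D_n}{2\sigma_n}.\tag{16}$$

By Young's inequality, $\chi_n\le\nu_0W_n/2+M_3$ for some $M_3$. Hence $W_{n+1}\le\max\{W_n,2M_3/\nu_0\}$ for large $n$, and $\{x_n\}$ and $\{y_n\}$ are bounded.

Suppose that $\chi_n\ge\epsilon>0$ along a subsequence. Along it, $D_n=O(\sigma_n)\to0$. By Lemma 3.1, a further subsequence of $\{y_n\}$ converges weakly to some $w\in\Gamma$. Then $\epsilon\le-2\langle Gx^*,w-x^*\rangle\le0$, a contradiction. Thus $\limsup_n\chi_n\le0$. Lemma 2.3 gives $W_n\to0$, and (8) gives $x_n\to x^*$.

(ii) By (8) and (9), $\{x_n\}$ is bounded, $\sum_nD_n<\infty$, and $\{W_n(z)\}$ converges for each $z\in\Gamma$. All weak cluster points lie in $\Gamma$ by Lemma 3.1(iii). If $z,z'$ are two of them, then
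$$W_n(z)-W_n(z')=2\langle x_n,z'-z\rangle+\|z\|^2-\|z'\|^2$$
converges. Hence $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, so $z=z'$. □

Next we show that neither (P) nor (M) can be relaxed.

**Theorem 3.6** *Fix $\lambda_1,\dots,\lambda_m>0$, arrays satisfying* (C1) *and* (C2)*, $\omega\in(0,1]$, and $\sigma_n\in[0,1]$ with $\sigma_n\to0$. Take $H=H_l=\mathbb R^2$, $A_l=B=I$, $k_l=-1$ and $\delta_l=\lambda_l$. In each case below there are firmly nonexpansive mappings $T_{l,i}$ with $0\in\Gamma$, a $\frac14$-contraction $f$ and a point $x_1$ with the stated properties.*

(i) *Suppose that $\sum_la_lt_l^2<0$ for some $t$ with $\sum_lt_l=0$. Then all $T_{l,i}$ can be taken to be projections onto half-planes, with $x_n=x_1\notin\Gamma$ for all $n$.*

(ii) *Suppose that $\alpha^j_{n,n}\to p_j$ and $p_j\lambda_j>2(1+b_j)$. Then the $T_{j,i}$ can be taken to be projections and the other mappings to be linear, with $\|x_n\|\to\infty$.*

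(iii) *Suppose in* (ii) *that $j=1$, and that either $m=2$ or $\lambda_l<2$ for all $l\ge2$. Then all $T_{l,i}$ can be taken to be projections, with $\|x_n\|\to\infty$.*

*Proof* (i) Put $\beta_l=t_l^2/\lambda_l+t_l\sum_{k<l}t_k$. Then $\sum_l\beta_l=\frac12\sum_la_lt_l^2=-m\beta$ for some $\beta>0$. For $R>0$ define

$$g^l=\Big(t_l,\frac{\beta_l+\beta}R\Big),\qquad x^1=(0,R),\qquad x^{l+1}=x^l-g^l .$$

We have $\sum_lg^l=0$, so $x^{m+1}=x^1$. For large $R$, all the numbers

$$c_l=\langle g^l,x^l\rangle-\|g^l\|^2/\lambda_l=\beta+O(R^{-2})$$

are positive. Thus $g^l\ne0$, and the half-plane $C_l=\{x:\langle g^l,x\rangle\le c_l\}$ contains $0$ but not $x^l$. Moreover, $P_{C_l}x^l=x^l-g^l/\lambda_l$. With $T_{l,i}=P_{C_l}$, $f\equiv x^1$ and $x_1=x^1$, the sequence $\{x_n\}$ is constant.

*Preparation for* (ii) *and* (iii). Identify $\mathbb R^2$ with $\mathbb C$, and take $x_1=1$ and $f=I/4$. Then $x_{n+1}=(1-\frac34\sigma_n)y_n$.

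Put $Z(\psi)=e^{-\mathrm i\psi}\cos\psi$. The projection of $x\ne0$ onto the line through $0$ with argument $\arg x-\psi$ is $Z(\psi)x$. Multiplication by $Z(\psi)$ is firmly nonexpansive because $|2Z(\psi)-1|=1$. Also

$$1-Z(\psi)=\mathrm i\psi+\psi^2+O(|\psi|^3).$$

Let $\epsilon>0$ be small; the constants in the $O$-terms will not depend on $\epsilon$ or $n$. Since $\alpha^j_{n,n}\to p_j$, we have

$$\limsup_{n\to\infty}\sum_{N<i<n}\alpha^j_{n,i}\le\sum_{i>N}\liminf_{n\to\infty}\alpha^j_{n,i},$$

and the right side tends to $0$ as $N\to\infty$. The sums on the left decrease when $N$ increases. Hence there is $N$ with

$$|\alpha^j_{n,n}-p_j|+\sum_{N<i<n}\alpha^j_{n,i}\le\epsilon^3\qquad\text{for all } n>N.\tag{17}$$

Let $T_{j,i}=I$ for $i\le N$. For $n>N$, let $T_{j,n}$ be the projection onto the line through $0$ with argument $\arg x_n^j-\epsilon\phi_j$, where $\phi_j$ is chosen below. This recursive definition is legitimate, since $x_n^j$ does not depend on $T_{j,i}$ for $i\ge n$.

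Put $\mu_j=p_j\lambda_j$ and $\mu_l=\lambda_l$ for $l\ne j$. By (17), for $n>N$ the relation

$$x_n^{l+1}/x_n^l=1-\mu_l\big(1-Z(\epsilon\phi_l)\big)+O(\epsilon^3)\tag{18}$$

holds for $l=j$. If it holds for all $l$, with bounded $\phi_l$, then multiplication gives

$$\frac{y_n}{x_n}=1-\mathrm i\omega\epsilon\sum_l\mu_l\phi_l-\omega\epsilon^2\Psi(\phi)+O(\epsilon^3),\qquad\Psi(\phi)=\sum_l\mu_l\phi_l^2+\sum_{k<l}\mu_k\mu_l\phi_k\phi_l .\tag{19}$$

Choose $t_l$, $l\ne j$, with sum $1$ and $2(1+\sum_{l\ne j}a_lt_l^2)<\mu_j$. Put $\phi_l^*=t_l/\lambda_l$ for $l\ne j$ and $\phi_j^*=-\frac12$. Then

$$2\Psi(\phi^*)=1+\sum_{l\ne j}a_lt_l^2-\frac{\mu_j}2<0 .$$

It therefore suffices to arrange that $x_n\neq0$ for all $n$ and that (18) holds with $\phi=\pm\phi^*+O(\epsilon)$ for all large $n$. Indeed, for small fixed $\epsilon$, the real part of (19) then stays above a constant greater than $1$, and $\sigma_n\to0$ gives $|x_n|\to\infty$.

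(ii) Take $\phi_j=\phi_j^*$, and let $T_{l,i}$ be multiplication by $Z(\epsilon\phi_l^*)$ for $l\ne j$. Every stage multiplies its input by $1+O(\epsilon)$, also when $n\le N$, so no iterate vanishes. Relation (18) holds with $\phi=\phi^*$ for all $n>N$.

(iii) Write $b=b_1$. Take $t_2=1$ if $m=2$, and $t_l=b/a_l$ otherwise. In both cases $t_l>0$ and $a_lt_l=b$ for $l\ge2$. Put

$$t_1=-\frac{\mu_1}2,\qquad S=\sum_lt_l,\qquad\theta_1=\frac{\omega S}2,\qquad\theta_{l+1}=\theta_l-t_l,\qquad\psi_l=\theta_l-\frac{t_l}{\lambda_l}\quad(l\ge2).$$

Here $-S=\mu_1/2-1>b$. For $l\ge2$ we have $\theta_l=-(1-\omega/2)S+\sum_{k\ge l}t_k$ and $t_l/\lambda_l=(t_l+b)/2$. Hence

$$\theta_l>\psi_l>\tfrac12\big(t_l+(1-\omega)b\big)>0 .$$

The last inequality holds because either $b>0$, or $t_2=1$ and $b>-1$. For $l\ge2$, let every $T_{l,i}$ be the projection onto the convex cone

$$K_l=\{re^{\mathrm i\psi}:r\ge0,\ |\psi|\le\epsilon\psi_l\}.$$

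The points $x_1,\dots,x_{N+1}$ are then positive real numbers. For $n>N$ write $\arg x_n=(-1)^n\epsilon(\theta_1+s_n)$, so that $s_{N+1}=-\theta_1$, and choose

$$\phi_1=(-1)^n(t_1+s_n)/\mu_1 .$$

Assume that $x_n\ne0$ and $|s_n|\le|\theta_1|+1$. We claim that

$$\arg x_n^l=(-1)^n\epsilon\theta_l+O(\epsilon^2)\qquad(l\ge2).$$

For $l=2$ this follows from (18). Suppose that it holds for some $l\le m$. Since $\theta_l>\psi_l$, the point $x_n^l$ lies outside $K_l$ when $\epsilon$ is small, and it is projected onto the boundary ray with argument $(-1)^n\epsilon\psi_l$. So (18) holds with $\phi_l=(-1)^n\phi_l^*+O(\epsilon)$, which gives the claim for $l+1$.

Now (19) shows that $x_{n+1}\neq0$ and

$$\arg x_{n+1}=(-1)^n\epsilon\big(\theta_1+s_n-\omega(S+s_n)\big)+O(\epsilon^2).$$

As $\omega S=2\theta_1$, this means that $s_{n+1}=-(1-\omega)s_n+O(\epsilon)$. For small $\epsilon$, the assumed bound on $s_n$ therefore persists, and $s_n=O(\epsilon)$ for all large $n$. Thus $\phi=(-1)^n\phi^*+O(\epsilon)$ for large $n$, as required. □

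**Remark 3.7** The gradient hypothesis (C3) cannot be omitted. Let every $T_{j,i}$ in the proof of (ii) be multiplication by $Z(\epsilon\phi_j^*)$. The same computation, with $\mu_j=\lambda_j$, gives divergence for every array as soon as $\lambda_j>2(1+b_j)$.

Damping is also needed. If stage $j$ projects onto $\{0\}$ and the other stages are trivial, then $y_n=(1-\omega\lambda_j)x_n$. So convergence for all problems requires $\omega\le2/\lambda_j$.

## 4 Applications

### 4.1 The multiple set split feasibility problem

Let $T_{l,i}=P_{C_{l,i}}$ for closed convex sets $C_{l,i}\subset H_l$. Then $k_l=-1$, $\lambda_l=\delta_l\|A_l\|^2$ and $\Lambda=\lambda_j$. Fix arrays satisfying (C1) and (C2). We call $(\lambda_1,\dots,\lambda_m)$ *admissible* if there is one $\omega\in(0,1]$ for which the conclusion of Theorem 3.5(i) holds for every consistent problem of this kind with these normalized step sizes.

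**Theorem 4.1**

(i) *Let $p_l=0$ for all $l$, and let $\lambda_j=\max_l\lambda_l$. If* (P) *holds, then the step sizes are admissible, and every $\omega\in(0,1]$ with*
$$\omega<\frac{1+b_j}{1+b_j\lambda_j}\tag{20}$$
*may be used. If the form in* (P) *takes a negative value on $\{\sum_lt_l=0\}$, they are not admissible.*

(ii) *Let $\alpha^1_{n,n}\to p_1$, with no further condition on the other arrays. Suppose that $m=2$ or that $\lambda_l<2$ for all $l\ge2$. The step sizes are admissible if*
$$\lambda_1(1-b_1)<2\quad\text{and}\quad p_1\lambda_1<2(1+b_1),\tag{21}$$
*and they are not admissible if either inequality is strictly reversed. For $m=2$, condition* (21) *reads $\lambda_1\lambda_2<\lambda_1+\lambda_2$ and $p_1\lambda_1\lambda_2<4$.*

*Proof* (i) For $l\ne j$, condition (P) gives $a_l+a_j>0$, and $a_l\ge a_j$. Hence $a_l>0$, so $b_j>0$ and (M) holds. Apply Theorems 3.5 and 3.6(i).

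(ii) By Section 2, the first inequality in (21) is equivalent to (P), and its strict reverse makes the form negative somewhere on $\{\sum_lt_l=0\}$. Apply Theorem 3.5 with $j=1$, and Theorem 3.6(i) and (iii). □

For $\lambda_j>1$, the bound (20) exceeds $1/\lambda_j$. By Remark 3.7, it is then within a factor $2$ of the best possible bound.

### 4.2 Products of relaxed projections

**Corollary 4.2** *Let $C_1,\dots,C_m\subset H$ be closed convex sets with a common point, let $\lambda_l>0$, and put $U_l=I+\lambda_l(P_{C_l}-I)$. Suppose that $\lambda_j>2$ for one index $j$, that $\lambda_l<2$ for $l\ne j$, and that*

$$\sum_{l=1}^m\frac{\lambda_l}{2-\lambda_l}<0 .\tag{22}$$

*Then, for $0<\omega\le1/\lambda_j$, the iteration $x_{n+1}=(1-\omega)x_n+\omega U_m\cdots U_1x_n$ converges weakly to a point of $\bigcap_lC_l$. If instead the sum in* (22) *is positive, there are half-planes with a common point for which $U_m\cdots U_1$ has a fixed point outside $\bigcap_lC_l$.*

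*Proof* By (4), the sum equals $1/a_j+1/b_j$, where $a_j<0<b_j$. So its sign is opposite to that of $a_j+b_j$. Take $A_l=I$, $T_{l,i}=P_{C_l}$ and any arrays with $p_l=0$. The claims follow from Theorem 3.5(ii) and the proof of Theorem 3.6(i). □

The composition theorems require the sum in (22) to be less than $-1$. Corollary 4.2 covers the remaining range $[-1,0)$, wherever the over-relaxed factor stands in the product.

## 5 Numerical examples for the main result

**Example 5.1** Consider three families of projections with $\lambda_2=\lambda_3=2/3$, so that $b_1=1$. The theorem of [5] allows $\lambda_1<2$, and the composition theorems allow $\lambda_1<4$ with damping. Each array of [5, Section 5] has diagonal entries converging to its escaping weight. Theorem 4.1(ii) therefore gives the thresholds in Table 1.

**Table 1** Thresholds for the arrays of [5]

| Array in the first stage | Column limits | $p_1$ | Supremum of admissible $\lambda_1$ |
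|---|---|---|---|
| $\alpha_{n,i}$ | $2^{-i}$ | $0$ | $\infty$ |
| $\beta_{n,i}$ | $3^{-i}$ | $1/2$ | $8$ |
| $\gamma_{n,i}$ | $2^{-2i-3}$ | $23/24$ | $96/23$ |

The order of the arrays matters as well. For two stages, the pair $(\lambda_1,\lambda_2)=(1,5)$ is admissible if $\alpha_{n,i}$ is used first and $\gamma_{n,i}$ second. It is not admissible if the arrays are interchanged, because $5\cdot\frac{23}{24}>4$. Taking $j=2$ in the latter case shows that the requirement $p_l=0$ in (C4) cannot be deleted.

**Example 5.2** In Corollary 4.2 take $H=\mathbb R^2$, $C_1=\mathbb R\times\{0\}$, $C_2=\{(s,s):s\in\mathbb R\}$, $\lambda_1=10$ and $\lambda_2=1$. Then

$$U_2U_1(s,t)=\tfrac12(s-9t)(1,1).$$

At $x_1=(4,-1)$ we have $\langle x_1-U_2U_1x_1,x_1\rangle=-\frac52$. So $U_2U_1$ is not demicontractive, and for every $\omega>0$ the first step moves away from the unique solution $0$. Nevertheless, for $\omega=1/10$,

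$$x_n=\tfrac58\big(\tfrac9{10}\big)^{n-1}(9,1)-\tfrac{13}8\big(\tfrac12\big)^{n-1}(1,1)\to0 .$$

Table 2 compares the squared distance with the function $V_n$ from the proof of Lemma 3.4, in its limiting form $q=0$.

**Table 2** The first iterates, from the formula above

| $n$ | $x_n$ | $\Vert x_n\Vert^2$ | $\Vert x_n\Vert^2+10\operatorname{dist}(x_n,C_1)^2$ |
|---|---|---|---|
| 1 | $(4,\,-1)$ | 17.0000 | 27.0000 |
| 2 | $(4.25,\,-0.25)$ | 18.1250 | 18.7500 |
| 3 | $(4.15,\,0.1)$ | 17.2325 | 17.3325 |
| 4 | $(3.8975,\,0.2525)$ | 15.2543 | 15.8918 |

## 6 Conclusion

Under (C3) and (C4), the damped algorithm (2) converges throughout the region given by (P) and (M), which extends beyond the region where the product of the stages is always demicontractive. The gain is governed by the escaping weight of the gradient stage. When that weight lies on the diagonal of the array, the region is exact up to its boundary. We have not decided the boundary cases or the largest possible damping parameter. For three or more families of projections, we have also not determined the region in general when a stage before the over-relaxed one has escaping weight.

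## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)
3. Moudafi, A.: The split common fixed-point problem for demicontractive mappings. Inverse Probl. **26**, 055007 (2010)
4. Eslamian, M., Eslamian, P.: Strong convergence of a split common fixed point problem. Numer. Funct. Anal. Optim. **37**, 1248–1266 (2016)
5. Hanjing, A., Suantai, S.: The split common fixed point problem for infinite families of demicontractive mappings. Fixed Point Theory Appl. **2018**, 14 (2018)
6. Bartz, S., Dao, M.N., Phan, H.M.: Conical averagedness and convergence analysis of fixed point algorithms. J. Glob. Optim. **82**, 351–373 (2022)
7. Giselsson, P., Moursi, W.M.: On compositions of special cases of Lipschitz continuous operators. Fixed Point Theory Algorithms Sci. Eng. **2021**, 25 (2021)
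8. Cegielski, A.: Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337 (2023)
9. Cegielski, A., Reich, S., Zalas, R.: Regularity of the product of two relaxed cutters with relaxation parameters beyond two. arXiv:2502.06642 (2025)
10. Antipin, A.S.: Minimization of convex functions on convex sets by means of differential equations. Differ. Equ. **30**, 1365–1375 (1994)
11. Bolte, J.: Continuous gradient projection method in Hilbert spaces. J. Optim. Theory Appl. **119**, 235–259 (2003)
12. Nilsson, M., Åkerman, A., Giselsson, P.: Extending Douglas–Rachford splitting for convex optimization. Preprint (2025)
13. Popov, V.M.: Absolute stability of nonlinear systems of automatic control. Autom. Remote Control **22**, 857–875 (1961)
14. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
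15. Huang, X., Ryu, E.K., Yin, W.: Tight coefficients of averaged operators via scaled relative graph. J. Math. Anal. Appl. **490**, 124211 (2020)
16. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
17. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
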